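# Exact distribution of the change-point mle and its geometric mixture form for Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic distribution of the change-point mle for a shift of fixed size in the mean of independent univariate or multivariate Gaussian observations. The probabilities are given by an explicit series and by an explicit integral. The integral shows that the distribution is a mixture of two-sided geometric laws, so that it is completely monotone and infinitely divisible. We prove that the expression published as exact by Fotopoulos, Jandhyala and Khapalova (2010) is strictly too large at every nonzero integer, for every amount of change. We also give an exact formula for every pair of distributions and every sample size. In the Gaussian case, a quadrature rule with $2N+1$ nodes recovers the whole asymptotic distribution with total error $O(e^{-\pi\sqrt{N/3}})$.

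## 1. Introduction

Records in hydrology, climatology and quality control often pass from one stable regime to another at an unknown time. The maximum likelihood estimate (mle) of this time is easy to find, but an interval estimate requires its distribution. When the amount of change is fixed, the error of the mle converges to the maximizer $\xi_\infty$ of a two-sided random walk.

Hinkley (1970) expressed the distribution of $\xi_\infty$ through solutions of integral equations. Bounds and approximations followed in Hu and Rukhin (1995), Borovkov (1999) and Jandhyala and Fotopoulos (1999), and Fotopoulos and Jandhyala (2001) treated exponential observations. For a vanishing change the walk becomes a Brownian motion, and the answer is explicit [Yao (1987)]. For a fixed change, Baron and Malov (2021) still describe Hinkley's integrals as hard to use. The same maximizer now appears in high-dimensional problems [Kaul et al. (2021, 2026)].

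The closest work is Fotopoulos, Jandhyala and Khapalova (2010), henceforth FJK. Their Theorem 3.1 gives a recursive formula for a change in a Gaussian mean, and they ask for corresponding results for exponential, Weibull, binomial and Poisson data. Their Lemma 1 and the remark after it, however, transfer the exponential law of the maximum of Brownian motion to the Gaussian walk. We show that this step fails and that the resulting probabilities sum to more than one.

Our main result, Theorem 3.1, gives the true distribution in terms of the same recursion. It also shows that this distribution is a mixture of two-sided geometric laws, with an explicit mixing density. Nonnegativity of that density is the difficult part. Theorem 2.1, which combines classical fluctuation identities with Fourier inversion, removes both Gaussianity and the passage to the limit.

Several tools come from earlier work. Expanding a ruin probability over complex roots goes back to Täcklind and Cramér [see Cramér (1955)], and Lotov (1996) developed factorizations and overshoot expansions for Gaussian walks. Our eigenfunction transform is of the type used by Rosenblum (1965) and Kwaśnicki (2011). Lemma 4 is a random walk counterpart of the duality between killed Brownian motion and a Cauchy process in Bryc and Wang (2018) and Kuznetsov and Wang (2023).

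Section 2 treats arbitrary distributions and Section 3 states the main theorem, which is proved in Appendix A. Section 4 compares it with the FJK formula and discusses computation, with proofs in Appendix B. Section 5 is a short discussion.

## 2. Distribution of the mle for arbitrary sequences

Let $Y_1,\dots,Y_n$ be independent. The first $\tau$ have distribution $F_1$ and the rest have distribution $F_2\ne F_1$, with known densities $f_1,f_2$. Let $S$ and $S^*$ be independent random walks started at zero, with steps distributed as
$$X=\log (f_2/f_1)(Y),\quad Y\sim F_1,\qquad X^*=\log (f_1/f_2)(Y^*),\quad Y^*\sim F_2 .$$
The value $-\infty$ is allowed. We have $Ee^{X}\le1$ and $Ee^{X/2}=\rho:=\int\sqrt{f_1f_2}<1$, and likewise for $X^*$.

The log likelihood ratio of $\tau+k$ against $\tau$ is $S_k^*$ for $k\ge0$ and $S_{-k}$ for $k\le0$. Put $l=\tau-1$ and $l^*=n-\tau-1$. Then $\xi_n=\hat\tau_n-\tau$ is the maximizer over $-l\le k\le l^*$, where we take the smallest one in case of ties. The choice $l=l^*=\infty$ defines $\xi_\infty$. Both walks drift to $-\infty$, so $\xi_n\to\xi_\infty$ as $l,l^*\to\infty$.

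For a sequence $(x_j)_{j\ge1}$, define $R_k=R_k[x_j]$ by
$$R_0=1,\qquad kR_k=\sum_{j=1}^k x_jR_{k-j},\qquad R_\infty=\exp\sum_{j\ge1}\frac{x_j-1}{j}. \tag{2.1}$$
The recursion says that $\sum_k s^kR_k=\exp\sum_j s^jx_j/j$. Set
$$q_k(\theta)=R_k[E(e^{-\theta S_j};S_j>0)],\qquad p_k=R_k[P(S_j\le0)],$$
$$\bar q_k(\theta)=R_k[E(e^{-\theta S_j};S_j\ge0)],\qquad \bar p_k=R_k[P(S_j<0)],$$
and $L_k(\theta)=R_k[Ee^{\theta\max(S_j,0)}]$. A star denotes the same quantity for $S^*$. Finally, let
$$\mathcal J_\pm[A]=\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^TA(\tfrac12+it)\Big\{\frac1{\frac12+it}\pm\frac{\pi}{2T}\Big\}dt .$$

**Theorem 2.1.** *For any $F_1\neq F_2$, and for finite $n$ as well as $n=\infty$,*
$$P(\xi_n=k)=p^*_{l^*-k}\{q_k^*(0)-\mathcal J_+[q_k^*L_l]\},\qquad 1\le k\le l^*,$$
$$P(\xi_n=-k)=\bar p_{l-k}\{\bar q_k(0)-\mathcal J_-[\bar q_kL^*_{l^*}]\},\qquad 0\le k\le l .$$

*Proof.* Let $M_k=\max_{0\le j\le k}S_j$. The Spitzer–Baxter identities [Spitzer (1956); Feller (1971), Chapters XII and XVIII] state that, for $0\le\operatorname{Re}\theta\le\frac12$,
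$$q_k(\theta)=E(e^{-\theta S_k};S_1,\dots,S_k>0),\quad p_k=P(S_1,\dots,S_k\le0),\quad L_k(\theta)=Ee^{\theta M_k}. \tag{2.2}$$
They hold for $\bar q_k,\bar p_k$ with strict and weak inequalities interchanged. Steps equal to $-\infty$ are covered by truncating from below and passing to the limit. The identities for $p_k,\bar p_k,L_k$ extend to $k=\infty$ by Abel's theorem, because their inputs satisfy $|x_j-1|\le2\rho^j$ and $P(M_\infty>x)\le e^{-x}$.

Split the walk at the maximizer and reverse the order of its first $k$ steps. This gives
$$\begin{aligned}P(\xi_n=k)&=p^*_{l^*-k}\,P(S_1^*,\dots,S_k^*>0,\ M_l<S_k^*),\\ P(\xi_n=-k)&=\bar p_{l-k}\,P(S_1,\dots,S_k\ge0,\ M^*_{l^*}\le S_k).\end{aligned} \tag{2.3}$$

The integrals $(2\pi)^{-1}\int_{-T}^Te^{ity}(\frac12+it)^{-1}dt$ are bounded uniformly in $T$ and $y$, and converge to $e^{-y/2}(1_{y>0}+\frac12 1_{y=0})$. Also $(4T)^{-1}\int_{-T}^Te^{ity}dt\to\frac121_{y=0}$ boundedly. Hence, if $D$ is a finite measure and $A(\theta)=\int e^{\theta y}D(dy)$ is finite at $\frac12$, then
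$$\mathcal J_+[A]=D[0,\infty),\qquad \mathcal J_-[A]=D(0,\infty). \tag{2.4}$$
Apply this to the law of $M_l-S_k^*$ on the event $\{S_1^*,\dots,S_k^*>0\}$, whose transform is $q_k^*L_l$, and to its counterpart in the second line of (2.3). ∎

Only the marginal laws of $S_j$ and $S_j^*$ enter these formulas. For Poisson or binomial data they are affine images of Poisson or binomial laws. For exponential data, and for gamma or Weibull data with a common shape, they are affine images of gamma laws. The inputs to (2.1) are then explicit.

## 3. Asymptotic distribution of the mle for Gaussian sequences

### 3.1. The univariate case

Let $F_i=N(\mu_i,\sigma^2)$, $\eta=|\mu_1-\mu_2|/\sigma$ and $a=\eta/2$, so that $\rho=e^{-a^2/2}$. With $\bar\Phi$ the standard normal tail function, continued to the complex plane, put
$$\beta_j(z)=e^{jz^2/2}\bar\Phi(z\sqrt j),\qquad Q_k(z)=R_k[\beta_j(z)],\qquad H(z)=\exp\sum_{j\ge1}\frac{\rho^j\beta_j(z)}j .$$
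The last series converges for $\operatorname{Re}z>-a$. Using principal square roots, let
$$p=\frac1{H(a)},\qquad z_m=\sqrt{a^2+4\pi im},\qquad C_m=\frac{p}{z_m(a+z_m)H(z_m)},\qquad m\in\mathbb Z .$$
For $\operatorname{Re}z>0$ and $t\ge0$, let
$$e_z(t)=\frac1{\sqrt{z^2+t^2}}\exp\Big\{-\frac z\pi\int_0^\infty\frac{\log|1-e^{(t^2-u^2)/2}|}{z^2+u^2}\,du\Big\}, \tag{3.1}$$
$$w(t)=e_a(t)-\sum_{m\in\mathbb Z}C_m\,e_{2a+z_m}(t). \tag{3.2}$$

**Theorem 3.1.** *For every $\eta>0$, the probabilities $P_k=P(\xi_\infty=k)$ satisfy the following.*

*(i) $P_0=p^2$ and, with an absolutely convergent series,*
$$P_k=P_{-k}=p\rho^k\Big\{Q_k(a)-\sum_{m\in\mathbb Z}C_mQ_k(2a+z_m)\Big\},\qquad k\ge1. \tag{3.3}$$

*(ii) The function $w$ is continuous and nonnegative, $w(0)>0$, and*
$$P_k=\frac p\pi\int_0^\infty e^{-|k|(a^2+t^2)/2}\,t^2w(t)\,dt\qquad\text{for all }k\in\mathbb Z. \tag{3.4}$$

**Corollary 3.2.** *Let $\kappa=pw(0)/\sqrt{2\pi}$.*

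*(a) As $k\to\infty$, $P_k\sim\kappa k^{-3/2}\rho^k$. As $\tau,n-\tau\to\infty$,*
$$d_{\rm TV}(\xi_n,\xi_\infty)\sim\frac{\kappa}{1-\rho}\big\{\tau^{-3/2}\rho^{\tau}+(n-\tau)^{-3/2}\rho^{n-\tau}\big\}.$$

*(b) The sequence $(P_k)_{k\ge0}$ is completely monotone, and $P_{k+1}/P_k$ increases to $\rho$. In particular, $P(|\xi_\infty|>k)\le2\rho P_k/(1-\rho)$ for all $k\ge0$.*

*(c) The variable $\xi_\infty$ is infinitely divisible.*

*Proof.* The first claim is Laplace's method applied to (3.4). For $-l\le k\le l^*$, the event $\xi_\infty=k$ implies $\xi_n=k$. Thus $d_{\rm TV}=P(\xi_\infty\notin[-l,l^*])$, and (a) follows.

By (3.4), $(P_k)_{k\ge0}$ is the moment sequence of a positive measure on $(0,\rho)$. It is therefore completely monotone and log-convex. Together with (a), this gives (b).

The two-sided geometric law with ratio $y$ has characteristic function $\{1+c(1-\cos u)\}^{-1}$, where $c=2y/(1-y)^2$. So $\xi_\infty$ is distributed as a continuous-time simple random walk at an independent time whose law is a mixture of exponentials. Such mixtures are infinitely divisible [Steutel (1967)], and (c) follows by subordination. ∎

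### 3.2. The multivariate case

For $F_i=N_d(\mu_i,\Sigma)$ with $\Sigma$ positive definite, put $\eta^2=(\mu_1-\mu_2)^{\mathsf T}\Sigma^{-1}(\mu_1-\mu_2)$. As FJK observe, both walks then have $N(-\eta^2/2,\eta^2)$ steps, so all the results above apply. By scaling, they hold for any two-sided walk with $N(-b,v^2)$ steps, $b>0$, on taking $a=b/v$. This includes the Gaussian random walk limits of Kaul et al. (2021, 2026).

## 4. Accuracy and computation of the distribution

### 4.1. The exact distribution against the FJK formula

In our notation the FJK formula reads $\tilde P_0=p^2$ and
$$\tilde P_{\pm k}=p\rho^k\{Q_k(a)-(1-p)Q_k(3a)\},\qquad k\ge1 .$$
It results from (3.3) by dropping all terms with $m\neq0$ and replacing $C_0=2p^2/\eta^2$ by $1-p$.

**Proposition 4.1.** *For every $\eta>0$ and every $k\ne0$, $\tilde P_k>P_k$. Moreover,*
$$\sum_k|\tilde P_k-P_k|=\sum_k\tilde P_k-1=(1-p)\{1+p-2pH(3a)\}. \tag{4.1}$$

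Thus $\tilde P$ overstates the asymptotic coverage of every interval $\hat\tau_n\pm k$ with $k\ge1$. At $\eta=1$, half of (4.1) is approximately $0.011$. This agrees with the known-parameter column of Table 1 in FJK, where the simulated distances lie between $0.0104$ and $0.0113$ and do not decrease with $n$.

### 4.2. A rapidly convergent rule

The series (3.3) converges only at a polynomial rate, so the following rule is preferable in practice. Let $\delta=\pi/\sqrt{3N}$, $\zeta_j=ia\sinh(j\delta)$ and
$$P_k^{(N)}=\frac{p^2\rho^k\delta}{2\pi}\sum_{j=-N}^NQ_k(\zeta_j)\,H(2a-\zeta_j)\,\frac{\cosh(j\delta)}{1-i\sinh(j\delta)} .$$
One run of (2.1) at each node serves all $k$.

**Proposition 4.2.** *There is a constant $C$, depending only on $\eta$, such that for all $N\ge1$,*
$$\sum_{k\ge1}|P_k^{(N)}-P_k|\le Ce^{-\pi\sqrt{N/3}} .$$

## 5. Discussion

With known parameters, the distribution of the change-point mle can be written exactly for every model and sample size. In the Gaussian limit it is also a geometric mixture, which gives its shape and a simple bound for truncating its tails.

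By Hinkley (1972), the Gaussian limit is unchanged when the parameters are estimated. The finite-sample statements, including the rate in Corollary 3.2, are claimed only for known parameters. The proof of the mixture property uses Gaussian integration by parts, and we do not know which other models share that property.

## Appendix A

### Proof of Theorem 3.1

Lemma 1 yields part (i). Lemmas 2 and 3 produce the integral in part (ii), and Lemmas 4 and 5 give its positivity.

Let $W$ be a standard Gaussian walk and $V_j=W_j-aj$, so that $S$ and $S^*$ are distributed as $\eta V$. Let $Z=\max_{j\ge0}V_j$ have distribution function $F$, and put $h(x)=e^{-ax}F(x)$. By (2.2), $F(0)=p$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,\infty)$ and $\varphi$ for the standard normal density. Define
$$(Kg)(x)=\int_0^\infty\varphi(x-y)g(y)\,dy,\qquad u_1=\varphi,\qquad u_{k+1}=Ku_k .$$
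On $(0,\infty)$, $u_k$ is the density of $W_k$ on the event $\{W_1,\dots,W_k>0\}$. The corresponding density for $V$ is $\rho^ke^{-ax}u_k(x)$. The Spitzer–Baxter identity and analytic continuation give $Q_k(z)=\int_0^\infty e^{-zx}u_k(x)dx$ for all complex $z$. By (2.3),
$$P_0=p^2,\qquad P_{\pm k}=p\rho^k\langle u_k,h\rangle,\quad k\ge1. \tag{A.1}$$
Splitting $V$ at its maximum in the same way gives
$$P(Z\in dx)=p\Big\{\delta_0(dx)+\sum_{k\ge1}\rho^ke^{-ax}u_k(x)dx\Big\},\qquad Ee^{-zZ}=pH(a+z), \tag{A.2}$$
the latter for $\operatorname{Re}z>-2a$.

**Lemma 1.** *We have $C_m=O(1/|m|)$, and $1-F(x)=\sum_mC_me^{-(a+z_m)x}$ for $x>0$.*

*Proof.* For $\operatorname{Re}z\ge0$ we have $|\beta_j(z)|\le\frac12$, so $H$ and $1/H$ are bounded there. This gives the bound on $C_m$.

Since $\beta_j(z)+\beta_j(-z)=e^{jz^2/2}$, we have $H(z)H(-z)=\{1-e^{(z^2-a^2)/2}\}^{-1}$ for $|\operatorname{Re}z|<a$. By (A.2) and inversion as in (2.4),
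$$1-F(x)=\lim_{T\to\infty}\frac1{2\pi i}\int_{-iT}^{iT}\frac{p\,e^{-(a+z)x}\,dz}{(a+z)H(z)\{1-e^{(z^2-a^2)/2}\}} .$$
The poles in the right half-plane are the points $z_m$. They are simple, with residues $-C_me^{-(a+z_m)x}$.

Close the contour clockwise by the semicircle $|z|^2=(4N+2)\pi$. On it, $(z^2-a^2)/2$ lies on the circle with center $-a^2/2$ and radius $(2N+1)\pi$. For large $N$ this circle has distance at least $\pi/2$ from $2\pi i\mathbb Z$, so the factor in braces is bounded away from zero. The integrand is thus $O(e^{-x\operatorname{Re}z}/|z|)$, and the contribution of the semicircle tends to zero by Jordan's lemma. ∎

Since $\operatorname{Re}z_m\ge\sqrt{2\pi|m|}$, the terms of the series
$$h(x)=e^{-ax}-\sum_mC_me^{-(2a+z_m)x} \tag{A.3}$$
have $L^2$ norms $O(|m|^{-5/4})$. Substituting (A.3) into (A.1) proves part (i).

From now on let $r(t)=e^{-t^2/2}$ and $\mu(dt)=\pi^{-1}t^2dt$ on $(0,\infty)$. Put
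$$c_k=\int r^kd\mu=(2\pi)^{-1/2}k^{-3/2},\qquad k\ge1.$$

We need a second form of $e_z$. The function $\gamma(x)=(1-e^{-x})/x=\int_0^1e^{-xv}dv$ has no zeros in $|\operatorname{Im}x|<2\pi$. For $E$ in this strip, let
$$J_z(E)=-\int_0^\infty\log\gamma(u^2/2-E)\,\nu_z(du),\qquad \nu_z(du)=\frac{z\,du}{\pi(z^2+u^2)} .$$
This is analytic in $E$ and in $z$, for $\operatorname{Re}z>0$. For $z>0$ the measure $\nu_z$ has mass $\frac12$, and the Poisson integral formula gives, for $b>0$,
$$\int\log(u^2+b^2)\,\nu_z(du)=\log(z+b),\qquad\int\log|u^2-t^2|\,\nu_z(du)=\tfrac12\log(z^2+t^2). \tag{A.4}$$
Hence, for $z>0$ and by continuation for $\operatorname{Re}z>0$,
$$e_z(t)=\frac{\sqrt2\,e^{J_z(t^2/2)}}{z^2+t^2}. \tag{A.5}$$
On the real line $-1<(\log\gamma)'<0$, so
$$-\tfrac12\le J_z'(E)\le0\qquad(z>0,\ E\in\mathbb R). \tag{A.6}$$

**Lemma 2.** *For $z,z'>0$ and $k\ge0$,*
$$\int r^ke_z\,d\mu=Q_k(z),\qquad\int e_ze_{z'}\,d\mu=\frac1{z+z'} .$$

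*Proof.* We have $\beta_j(z)=\frac12Ee^{-z|W_j|}=\int e^{-ju^2/2}\nu_z(du)$. Therefore
$$G_z(s):=\sum_{k\ge0}s^kQ_k(z)=\exp\Big\{-\int\log(1-se^{-u^2/2})\,\nu_z(du)\Big\}. \tag{A.7}$$
This extends analytically to $\mathbb C\setminus[1,\infty)$, with $0<\arg G_z<\pi/2$ on the upper half-plane.

Let $G$ be either $G_z$ or $G_zG_{z'}$. It is positive on $(-\infty,1)$, maps the upper half-plane into itself, vanishes at $-\infty$, and stays bounded as $s\uparrow1$. By the representation theorem for Stieltjes functions [Schilling, Song and Vondraček (2012), Corollary 7.4], any such function has the form
$$G(s)=\int_{(1,\infty)}\frac{\alpha(dy)}{y-s}$$
with a positive measure $\alpha$.

The first identity in (A.4) gives $G_z(e^E)=\sqrt2e^{J_z(E)}/(z+\sqrt{-2E})$ for $E<0$, and hence for $0<\operatorname{Im}E<\pi$. So $G_z$ extends continuously from above to each point $y=e^{t^2/2}>1$, with value $(z+it)e_z(t)$. By Stieltjes inversion, $\alpha(dy)=\pi^{-1}\operatorname{Im}G(y+i0)\,dy$.

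In the variable $t$, the measure $y^{-1}\alpha(dy)$ is therefore $e_z\,d\mu$ in the first case and $(z+z')e_ze_{z'}\,d\mu$ in the second. Compare Taylor coefficients in the first case, and set $s=0$ in the second. ∎

**Lemma 3.** *There is a unitary map $I:L^2(\mu)\to L^2(0,\infty)$ such that $Ir^k=u_k$ for $k\ge1$, $I(rf)=KIf$ for all $f$, and $Ie_z=e^{-zx}$ for $\operatorname{Re}z>0$.*

*Proof.* As $z\to\infty$, $z\beta_j(z)\to(2\pi j)^{-1/2}$. By (2.1), $u_k(0)=\lim zQ_k(z)=c_k$. Since $K$ is symmetric,
$$\langle u_k,u_j\rangle=u_{k+j}(0)=\int r^kr^jd\mu .$$
The powers $r^k$, $k\ge1$, span a dense subspace of $L^2(\mu)$. Indeed, if $f$ is orthogonal to them, the image under $r$ of the finite signed measure $fr\,d\mu$ has all moments zero, so $f=0$. Thus $r^k\mapsto u_k$ extends to an isometry $I$, and $I(rf)=KIf$.

For $z>0$, Lemma 2 shows that $I^*e^{-zx}=e_z$ and that $e_z$ and $e^{-zx}$ have the same norm. So $e^{-zx}$ lies in the range of $I$. These exponentials span a dense subspace, so $I$ is onto. The identity $I^*e^{-zx}=e_z$ extends to complex $z$ by analyticity, after pairing with bounded functions of compact support. ∎

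The next lemma is the key to positivity.

**Lemma 4.** *If $f,g\in L^2(\mu)$ are nonnegative and $\lambda>0$, then $\langle e^{-\lambda x}If,Ig\rangle\ge0$.*

*Proof.* We work with real functions. Let $\mathcal E(f)=\int_0^\infty x(If)^2dx\in[0,\infty]$. This is the closed form of the nonnegative self-adjoint operator $I^{-1}xI$, and it is lower semicontinuous on $L^2(\mu)$. The first Beurling–Deny criterion [Davies (1989), Theorem 1.3.2] states that the semigroup of such an operator preserves nonnegative functions if and only if
$$\mathcal E(|f|)\le\mathcal E(f)\quad\text{whenever }\mathcal E(f)<\infty. \tag{A.8}$$
We verify this in three steps. Let $\mathcal C=\{\psi\circ r:\psi\in C^1[0,1],\ \psi(0)=0\}$.

*Step 1: for $f\in\mathcal C$,*
$$\mathcal E(f)=\mathcal D(f):=\frac12\iint\Big(\frac{f(t)-f(t')}{r(t)-r(t')}\Big)^2r(t)r(t')\,\mu(dt)\mu(dt'). \tag{A.9}$$

Fix $N\ge2$ and let $\Pi=\prod_{i=1}^N\varphi(x_i-x_{i-1})$, with $x_0=x_N=0$. Let $A_k$ be the integral of $x_k\Pi$ over $(0,\infty)^{N-1}$. Then $A_0=A_N=0$, and for $0<k<N$ the number $A_k$ is the bilinear form $\mathcal E(r^k,r^{N-k})$. Integrate the identity $\partial\Pi/\partial x_k=(x_{k-1}-2x_k+x_{k+1})\Pi$ over the orthant. Only the face $x_k=0$ contributes, so
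$$A_{k-1}-2A_k+A_{k+1}=-u_k(0)u_{N-k}(0)=-c_kc_{N-k}.$$

Next, writing $r=r(t)$ and $\tilde r=r(t')$, let
$$B_k=\frac12\iint\frac{(r^k-\tilde r^k)(r^{N-k}-\tilde r^{N-k})}{(r-\tilde r)^2}\,r\tilde r\,\mu(dt)\mu(dt').$$
Then $B_0=B_N=0$. The second difference in $k$ of $r^k\tilde r^{N-k}$ is $r^{k-1}\tilde r^{N-k-1}(r-\tilde r)^2$. Hence $B_k$ also has second difference $-c_kc_{N-k}$, and $A_k=B_k$.

This proves (A.9) for polynomial $\psi$. For general $\psi$, approximate $\psi'$ uniformly by polynomials and use the bound $\|f\|^2+\mathcal D(f)\le(c_2+c_1^2/2)\|\psi'\|_\infty^2$.

*Step 2: $I\mathcal C$ is dense in $\mathcal H=L^2((0,\infty),(1+x)dx)$.*

Let $z>0$ and $E=t^2/2=-\log r$. By (A.5) and (A.6), $e_z$ is smooth in $E\ge0$, and both $e_z$ and $\partial_Ee_z$ tend to zero as $E\to\infty$. Since $d(re_z)/dr=e_z-\partial_Ee_z$, we get $re_z\in\mathcal C$. Thus $Ke^{-zx}\in I\mathcal C$.

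Suppose $g\in\mathcal H$ is orthogonal to all these functions, and put $g_1=(1+x)g$. By Fubini's theorem the Laplace transform of $Kg_1$ vanishes. Therefore
$$\int_0^\infty e^{xy}e^{-y^2/2}g_1(y)\,dy=0$$
for $x>0$, and by analyticity for all complex $x$. Fourier uniqueness gives $g=0$.

*Step 3: proof of (A.8).*

If $f\in\mathcal C$, then $f_\varepsilon=\sqrt{f^2+\varepsilon^2}-\varepsilon$ also lies in $\mathcal C$. Its increments are no larger in absolute value than those of $f$, so (A.9) gives $\mathcal E(f_\varepsilon)\le\mathcal E(f)$. As $f_\varepsilon\to|f|$ in $L^2(\mu)$, lower semicontinuity gives (A.8) on $\mathcal C$.

If $\mathcal E(f)<\infty$, Step 2 provides $f_j\in\mathcal C$ with $If_j\to If$ in $\mathcal H$. Then
$$\mathcal E(|f|)\le\liminf\mathcal E(|f_j|)\le\lim\mathcal E(f_j)=\mathcal E(f).\qquad∎$$

The last lemma writes $F$ as a positive combination of functions to which Lemma 4 applies. It uses the tangent-line decomposition familiar from the theory of concave majorants.

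**Lemma 5.** *Let $p(b)=P(W_j<bj\text{ for all }j\ge1)$. For $x>0$,*
$$F(x)=\sum_{j\ge1}\int_0^aj\,p(b)\,e^{-jb^2/2}e^{-bx}u_j(x)\,db .$$

*Proof.* Put $B=\sup_{j\ge1}(W_j-x)/j$, so that $F(x)=P(B\le a)$. We have $\limsup W_j=\infty$ and $W_j/j\to0$. So, almost surely, $B$ is positive and is attained at a unique index.

Fix $j$, and change variables from the first $j$ steps to
$$b=(W_j-x)/j,\qquad v_i=W_j-W_{j-i}-bi,\quad 0<i<j .$$
With $v_0=0$ and $v_j=x$, these variables have joint density
$$j\prod_{i=1}^j\varphi(v_i-v_{i-1}+b)=je^{-bx-jb^2/2}\prod_{i=1}^j\varphi(v_i-v_{i-1}).$$
The supremum is attained only at $j$ exactly when $v_1,\dots,v_{j-1}>0$ and $W_{j+i}-W_j<bi$ for all $i\ge1$. The latter event has conditional probability $p(b)$. Integrate and sum over $j$. ∎

### Completion of part (ii)

*Continuity and the case $k\ne0$.* If $|\arg z|\le\pi/4$, then $|z^2+u^2|\ge|z|^2$. So the exponent in (3.1) is $O(1/|z|)$, uniformly for bounded $t$, and $e_z(t)=O(1/|z|)$ for $|z|\ge a$. The series (3.2) therefore converges locally uniformly, and $w$ is continuous. By (A.3) and Lemma 3, $Iw=h$. Now (A.1) gives (3.4) for $k\ne0$.

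*Nonnegativity.* Let $g\in L^2(\mu)$ be nonnegative. By Lemmas 5 and 4,
$$\int wg\,d\mu=\langle h,Ig\rangle=\sum_{j\ge1}\int_0^aj\,p(b)e^{-jb^2/2}\big\langle e^{-(a+b)x}Ir^j,Ig\big\rangle\,db\ge0 .$$
Fubini's theorem applies because $\langle h,|Ig|\rangle<\infty$. Hence $w\ge0$.

*The value at zero.* Let $U(x)=1+\sum_{k\ge1}\int_0^xu_k$. Letting $s\uparrow1$ in (A.7) gives, for $z>0$,
$$e_z(0)=\frac1z\sum_{k\ge0}Q_k(z)=\int_0^\infty e^{-zx}U(x)\,dx. \tag{A.10}$$
The two outer expressions agree for $\operatorname{Re}z>0$ by analyticity. Since $\sum_m|C_m|\,e_{2a+\operatorname{Re}z_m}(0)<\infty$, we may integrate (A.3) against $U$ term by term. This gives $w(0)=\int_0^\infty hU\,dx>0$.

*The case $k=0$.* As $z\to\infty$, we have $ze_z(t)\to1$ by (3.1), while
$$\int w\,ze_z\,d\mu=z\int_0^\infty e^{-zx}h(x)\,dx\to p .$$
Fatou's lemma shows that $w\in L^1(\mu)$. By (A.5), (A.6) and (A.10), $ze_z(t)\le ze_z(0)\le e_1(0)$ for $z\ge1$. Dominated convergence gives $\int w\,d\mu=p$, which is (3.4) for $k=0$. ∎

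## Appendix B

### Proof of Proposition 4.1

The value $\tilde P_k$ is obtained from (A.1) by replacing $F(x)$ with $1-(1-p)e^{-2ax}$. For the strict inequality it is therefore enough to prove
$$1-F(x)>(1-p)e^{-2ax},\qquad x>0. \tag{B.1}$$

The distribution functions $F^{(j)}$ of $\max_{i\le j}V_i$ satisfy
$$F^{(0)}=1_{[0,\infty)},\qquad F^{(j+1)}=1_{[0,\infty)}\cdot\{F^{(j)}*\varphi(\cdot+a)\}.$$
Products, pointwise limits and convolutions preserve log-concavity [Prékopa (1973)]. So $F$ and $\Psi=F*\varphi(\cdot+a)$ are log-concave. The function $\log\Psi$ is real analytic and not affine, so it is strictly concave.

Let $\Lambda$ be the first positive value of the walk $-V$. By (A.2), for $y\ge0$,
$$P(\Lambda>y)=\sum_{j\ge0}P(V_1,\dots,V_j>0,\ V_{j+1}<-y)=\Psi(-y)/p .$$
Consequently $P(\Lambda>v+y)<P(\Lambda>v)P(\Lambda>y)$ for $v,y>0$.

Let $O_x$ be the overshoot of $-V$ over $x$, and let $U_\Lambda$ be the renewal measure of $\Lambda$, which has an atom at zero. For $x,y>0$,
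$$\begin{aligned}P(O_x>y)&=\int_{[0,x]}P(\Lambda>x-v+y)\,U_\Lambda(dv)\\&<P(\Lambda>y)\int_{[0,x]}P(\Lambda>x-v)\,U_\Lambda(dv)=P(\Lambda>y).\end{aligned}$$
Wald's likelihood ratio identity gives $1-F(x)=e^{-2ax}Ee^{-2aO_x}$ and $1-p=Ee^{-2a\Lambda}$. This proves (B.1).

Finally, (4.1) follows by summation, using $\sum_{k\ge1}\rho^kQ_k(z)=H(z)-1$. ∎

### Proof of Proposition 4.2

By (A.2), the Laplace transform of $h$ is $pH(2a+z)/(a+z)$. Apply Parseval's formula to (A.1) and substitute $\zeta=ia\sinh v$. This gives
$$P_k=\frac{p^2}{2\pi}\int_{-\infty}^\infty g_k(v)\,dv,\qquad g_k(v)=\rho^kQ_k(\zeta)H(2a-\zeta)\frac{\cosh v}{1-i\sinh v}.$$

For $\operatorname{Re}z\ge0$, an integration by parts in $\beta_j(z)=E(e^{-zW_j};W_j>0)$ gives $|\beta_j(z)|\le1/|z|$. Using $\beta_j(z)+\beta_j(-z)=e^{jz^2/2}$, we obtain for all $z$
$$|\beta_j(z)|\le\min(\tfrac12,|z|^{-1})+e^{j\operatorname{Re}(z^2)/2}\,1\{\operatorname{Re}z<0\}. \tag{B.2}$$

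Let $v=x+iy$ with $|y|\le\pi/6$, and let $C$ denote constants depending only on $a$. Then
$$|\zeta|\ge a|\sinh x|,\qquad\operatorname{Re}(\zeta^2)\le a^2/2-a^2\cosh(2x)/4 .$$
By (B.2), $\sum_j\rho^j|\beta_j(\zeta)|/j\le Ce^{-|x|}$. Hence, by (2.1),
$$\sum_{k\ge1}\rho^k|Q_k(\zeta)|\le\exp(Ce^{-|x|})-1 .$$

If $\operatorname{Re}(2a-\zeta)<0$, then $\operatorname{Re}\{(2a-\zeta)^2\}\le\operatorname{Re}(\zeta^2)\le a^2/2$. So, by (B.2), the series defining $H(2a-\zeta)$ converges uniformly on the whole strip to a bounded analytic function. The last factor of $g_k$ is also bounded and analytic there. Therefore $\sum_{k\ge1}|g_k(v)|\le Ce^{-|x|}$.

Suppose a function is analytic in $|y|<d$, tends uniformly to zero at infinity, and has $L^1$ norm at most $A$ on each horizontal line. Then the infinite trapezoidal rule with step $\delta$ has error at most $2A/(e^{2\pi d/\delta}-1)$ [Trefethen and Weideman (2014), Theorem 5.1].

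Apply this with $d=\pi/6$ to $\sum_k\varepsilon_kg_k$, where $\varepsilon_k$ is the sign of the real number $P_k^{(N)}-P_k$. Discarding the nodes with $|j|>N$ adds at most $Ce^{-N\delta}$. Since $2\pi d/\delta=N\delta=\pi\sqrt{N/3}$, the proof is complete. ∎

## References

- Baron, M. and Malov, S. V. (2021). Detection and estimation of multiple transient changes. arXiv:2112.06308.
- Borovkov, A. A. (1999). Asymptotically optimal solutions in the change-point problem. *Theory Probab. Appl.* **43**.
- Bryc, W. and Wang, Y. (2018). Dual representations of Laplace transforms of Brownian excursion and generalized meanders. *Statist. Probab. Lett.* **140**. arXiv:1706.01578.
- Cramér, H. (1955). *Collective Risk Theory*. Skandia, Stockholm.
- Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge Univ. Press.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
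- Fotopoulos, S. B. and Jandhyala, V. K. (2001). Maximum likelihood estimation of a change-point for exponentially distributed random variables. *Statist. Probab. Lett.* **51**.
- Fotopoulos, S. B., Jandhyala, V. K. and Khapalova, E. (2010). Exact asymptotic distribution of change-point mle for change in the mean of Gaussian sequences. *Ann. Appl. Statist.* **4** 1081–1104.
- Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**.
- Hinkley, D. V. (1972). Time-ordered classification. *Biometrika* **59**.
- Hu, I. and Rukhin, A. L. (1995). A lower bound for error probability in change-point estimation. *Statist. Sinica* **5**.
- Jandhyala, V. K. and Fotopoulos, S. B. (1999). Capturing the distributional behaviour of the maximum likelihood estimator of a changepoint. *Biometrika* **86**.
- Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. and Safikhani, A. (2021). Inference on the change point under a high dimensional sparse mean shift. *Electron. J. Statist.* **15**.
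- Kaul, A., Baral, D., Fotopoulos, S. B., Jandhyala, V. K. and Killick, R. (2026). High dimensional change point models for two-directional data. arXiv:2606.07816.
- Kuznetsov, A. and Wang, Y. (2023). On the dual representations of Laplace transforms of Markov processes. arXiv:2309.08024.
- Kwaśnicki, M. (2011). Spectral analysis of subordinate Brownian motions on the half-line. *Studia Math.* **206**.
- Lotov, V. I. (1996). On some boundary crossing problems for Gaussian random walks. *Ann. Probab.* **24** 2154–2171.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**.
- Rosenblum, M. (1965). A concrete spectral theory for self-adjoint Toeplitz operators. *Amer. J. Math.* **87**.
- Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**.
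- Steutel, F. W. (1967). Note on the infinite divisibility of exponential mixtures. *Ann. Math. Statist.* **38**.
- Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Rev.* **56**.
- Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* **15**.
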